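# Sharp Learning Rates for Large Margin Unified Machines with Non-i.i.d. Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the learning rate of kernel large margin unified machines (LUMs) trained on a β-mixing sample with drifting marginal distributions. Under the hypotheses used by Benabid, Su and Xiang, our exponent is strictly larger than theirs for every choice of the parameters, and their restriction $q>1/2$ on the loss is removed. For smooth kernels, approximation exponent one and exponential mixing, the exponent can be arbitrarily close to $(\tau+1)/(\tau+2)$, where $\tau$ is the noise exponent, whereas theirs stays below $1/2$. Under algebraic mixing of any order we also prove lower bounds. With identical marginals, our rate for the excess generalization error is minimax optimal. Without a noise condition, our rate for the misclassification error is the exact worst-case rate of the algorithm. Upper and lower bounds differ by a logarithmic factor only in a few critical cases.

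**Keywords** Large margin unified machines, β-mixing sequence, minimax rate, chaining, reproducing kernel Hilbert spaces.

**MSC(2010)** 68Q32, 41A46, 62C20.

## 1. Introduction

Observations collected over time are usually dependent, and their distribution may change while they are collected. It is therefore natural to ask how much accuracy a classifier loses when its sample is not i.i.d.

The usual tool for dependent samples is the blocking method of Yu [21], which replaces the sample size by a smaller effective one. Fast rates in terms of an effective sample size were obtained in [11, 17] for losses that can be clipped. Smale and Zhou [15] introduced a model of converging marginals, and Guo and Shi [10] combined it with mixing in classification. More recent work shows that the i.i.d. rate can survive algebraic mixing. Deb and Mukherjee [6] prove this for empirical processes of stationary sequences; their $L^2$-localized bounds also require ρ-mixing. Ziemann et al. [24] treat the square loss on weakly sub-Gaussian classes. Brock and Nagler [5] treat nonstationary data with a bounded loss, a Bernstein condition and summable ρ-mixing coefficients.

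We study binary classification with the LUM loss under β-mixing alone. Let $X\subset\mathbb R^d$ be compact, and let $P$ be a probability measure on $Z=X\times\{-1,1\}$ with marginal $P_X$. Put $\eta(x)=P(y=1|x)$ and $f_P=2\eta-1$. The misclassification error $\mathcal R(\mathcal C)=P(\mathcal C(x)\ne y)$ is minimized by $f_c=\operatorname{sgn}(f_P)$, where $\operatorname{sgn}(0)=1$.

**Definition 1.1** ([13]). For $0\le p<\infty$ and $0<q<\infty$, put $t_p=p/(1+p)$. The LUM loss is
$$
V(t)=\begin{cases}1-t,& t<t_p,\\[2pt] \dfrac1{1+p}\Big(\dfrac q{(1+p)t-p+q}\Big)^q,& t\ge t_p.\end{cases}
$$

The choice $p=q=1$ gives distance weighted discrimination (DWD) [14]. Let $K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Given a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$, the algorithm is
$$
f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_if(x_i)).\tag{1.1}
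$$

Since $V$ has no minimum, it cannot be clipped and its target function may be unbounded. The same difficulty for the logistic loss is studied in [20, 22]. Fan and Xiang [9] analyzed (1.1) for i.i.d. samples. The closest work to ours is that of Benabid, Su and Xiang [3], who treated β-mixing samples with converging marginals. All their rates are slower than $m^{-1/2}$.

Our aim is to find the correct rate in the setting of [3]. The main new ingredient of the upper bound is an estimate of the distribution function of the LUM excess loss at every scale. It reveals an obstruction caused by the polynomial tail of $V$, which becomes stronger under dependence. We show that this obstruction, and the one caused by drift, affect the misclassification error of (1.1) for every value of $\lambda$.

## 2. Notations and main results

Throughout, $z_i$ has marginal $P_X^{(i)}$ and conditional distribution $P(y|x)$. Let $\bar P$ be the average of the laws of $z_1,\dots,z_m$, and let $\bar P_X$ be its marginal.

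**Definition 2.1.** With $\sigma_i^j=\sigma(z_i,\dots,z_j)$, put
$$
\beta(k)=\sup_{j\ge1}\mathbb E\sup_{A\in\sigma_{j+k}^\infty}\big|\operatorname{Prob}(A|\sigma_1^j)-\operatorname{Prob}(A)\big|.
$$
We consider *algebraic mixing*,
$$
\beta(k)\le\beta_0k^{-\vartheta},\qquad 0<\vartheta\le\infty,\tag{2.1}
$$
where $\vartheta=\infty$ means independence, and *exponential mixing*,
$$
\beta(k)\le\beta_0\exp(-\beta_1k^\vartheta),\qquad \beta_1>0,\quad 0<\vartheta<\infty.\tag{2.2}
$$

Let $\mathcal E(f)=\int V(yf(x))\,dP$, and let $\mathcal E^*$ be its infimum over measurable functions. Write $\psi=-V'$. The target function $f^*:X\to[-\infty,\infty]$ is determined by (see [13])
$$
\operatorname{sgn}(f^*)=f_c,\qquad |f^*|\ge t_p,\qquad \psi(|f^*|)=\frac w{1-w},\qquad w=\min\{\eta,1-\eta\}.\tag{2.3}
$$
The regularization error is $\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_K^2\}$, and $f_\lambda$ denotes the minimizer.

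**Assumption 2.1.** For some $0<r\le1$, we have $\mathcal D(\lambda)\le C_r\lambda^r$ for all $\lambda>0$.

Let $B_R$ be the closed ball of radius $R$ in $\mathcal H_K$, and let $\mathcal N(B_R,u)$ be its covering number at radius $u$ in the uniform norm.

**Assumption 2.2.** For some $0<s\le1$ and $0<\iota\le2$, and all $x,x'\in X$ and $u>0$,
$$
K(x,x)-2K(x,x')+K(x',x')\le\kappa_s^2|x-x'|^{2s},\qquad \log\mathcal N(B_1,u)\le C_\iota u^{-\iota}.
$$

Nothing is lost by taking $\iota\le2$. The first inequality makes the Gaussian process with covariance $K$ sample continuous, and then the second holds with $\iota=2$ (see [12]).

**Assumption 2.3.** For some $0\le\tau\le\infty$ and $C_\tau>0$, we have $P_X(|f_P|\le C_\tau t)\le t^\tau$ for $0<t<1$.

This is the Tsybakov noise condition. It is no restriction when $\tau=0$.

Equip the Hölder space $C^s(X)$ with the norm $\|\cdot\|_\infty+|\cdot|_{C^s}$. We measure the drift by
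$$
\Delta=(1+|\eta|_{C^s})\,\|\bar P_X-P_X\|_{(C^s(X))^*}.
$$
If $\bar P_X=P_X$, we put $\Delta=0$ and require no regularity of $\eta$.

**Assumption 2.4.** Either $\Delta\le C_bm^{-b}$ with $0<b\le1$, or $\Delta=0$, in which case we may take $b=\infty$.

The exponential convergence of the marginals assumed in [3] gives $b=1$ when $\eta\in C^s(X)$. This regularity of $\eta$ is also used in [3], through the constants of their Proposition 3.1.

**Definition 2.2.** For $1\le M\le\infty$, the projection operator is $\pi_Mf=\max\{-M,\min\{f,M\}\}$.

We begin with the special case that corresponds to [3, Theorem 2.1]. Its capacity hypothesis holds, for example, for a $C^\infty$ kernel on a cube [23].

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.4 hold with $r=1$, $b\ge1$ and every $\iota\in(0,2]$, and that the sample satisfies (2.2). For every $a<\frac{\tau+1}{\tau+2}$ there is $\alpha>0$ such that, for $\lambda=m^{-\alpha}$ and $0<\delta<1$, with confidence $1-\delta$,*
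$$
\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\le C\Big(\log\frac e\delta\Big)^{4+4/\vartheta}m^{-a}.
$$

Here and below, $C$ and $c$ are positive constants that depend only on the fixed parameters and on the constants in the assumptions. They never depend on $m$ or $\delta$. In this setting the exponent of [3] is less than $\frac{2q-1}{2(2q+1)}$, and the i.i.d. exponent of [9] is less than $\frac q{2(q+1)}$.

To state the general result, put $\gamma=1+1/\vartheta$ under (2.1) and $\gamma=1$ under (2.2). Let
$$
\rho=\frac{1-r}{2r},\qquad \mu=\min\Big\{\rho,\frac1q\Big\},\qquad
(\theta,\varsigma)=\begin{cases}\big(\frac\tau{\tau+1},\,1\big),&p>0,\\[3pt] \big(1,\,\frac{\tau+1}{\tau+2}\big),&p=0,\end{cases}
$$
where both fractions in $\tau$ equal $1$ for $\tau=\infty$. Define
$$
\chi_1=1+\frac\iota2,\qquad\chi_2=2-\theta(2-\gamma),\qquad\chi_3=\gamma+\mu(\gamma-\iota),\qquad\chi=\max\{\chi_1,\chi_2,\chi_3\},
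$$
and define the exponent $\xi$ by
$$
\frac1\xi=\max\Big\{\iota\rho+\chi,\ \frac{1+\rho}b\Big\}.\tag{2.4}
$$
The term $\chi_1$ comes from small errors spread over the whole input space, $\chi_2$ from points where $\eta$ is near $1/2$, and $\chi_3$ from rare labels at points where $|f^*|$ is large.

We call the parameters *critical* if $\gamma=2$, or $\iota=2$, or $\chi_1=\chi_3=\chi$. Put $\mathcal L=\log(em)$ for critical parameters and $\mathcal L=1$ otherwise.

**Theorem 2.2.** *Let $0\le p<\infty$ and $0<q<\infty$. Suppose that Assumptions 2.1–2.4 and (2.1) hold. Take $\lambda=m^{-\xi/r}$. Take $M=m^{\xi/q}$ if $q\rho>1$ and $M=\infty$ otherwise. For all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
$$
\mathcal E(\pi_Mf_{\mathbf z,\lambda})-\mathcal E^*\le C\mathcal L^6\delta^{-1-4/\vartheta}m^{-\xi},\tag{2.5}
$$
$$
\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\le C\big(\mathcal L^6\delta^{-1-4/\vartheta}m^{-\xi}\big)^\varsigma.\tag{2.6}
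$$

The next theorem covers exponential mixing and very high confidence. Put $\ell=\log(e/\delta)$ and
$$
n=\frac{m\,\delta^{1/\vartheta}}\ell\ \text{ under (2.1)},\qquad n=\frac m{\ell\,(\log(em/\delta))^{1/\vartheta}}\ \text{ under (2.2)}.\tag{2.7}
$$

**Theorem 2.3.** *Suppose that Assumptions 2.1–2.4 hold.*

*(i) Under (2.2), Theorem 2.2 holds with $\delta^{-1-4/\vartheta}$ replaced by $(m/n)^4+\delta^{-1}\mathbf 1_{\{q\rho>1\}}$.*

*(ii) Assume (2.1) or (2.2). Define $\xi_0$ and $\mathcal L_0$ like $\xi$ and $\mathcal L$, but with $\mu=\rho$. If $n\ge1$ and $\lambda=n^{-\xi_0/r}$, then with confidence $1-\delta$,*
$$
\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*\le C\mathcal L_0^6n^{-\xi_0},\qquad
\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\le C(\mathcal L_0^6n^{-\xi_0})^\varsigma.
$$

We compare these results with [3, Theorems 2.2 and 2.3], where $q>1/2$, $b=1$, and a parameter $\zeta<1/\gamma$ is chosen. The first and fourth entries of [3, (2.19)] show that the exponent $\xi'$ obtained there satisfies
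$$
\xi'\le\frac{2q-1}{2q+1}\cdot\frac\zeta{(2+\iota)(1+\rho)},\qquad\text{whereas}\qquad\min\{\xi,\xi_0\}\ge\frac1{\max\{2,\gamma\}(1+\rho)}.
$$
Hence $\xi>\xi'$ in all cases. The lower bounds on $m$ required in [3] imply $n\ge cm^{\zeta\gamma}/\ell$, and $\zeta\gamma\xi_0>\xi'$. So Theorem 2.3(ii) is stronger at every confidence level allowed there. For DWD with a smooth kernel, $r=1$ and algebraic mixing of order $\vartheta=2$, we have $\xi'<1/9$, while $\xi$ ranges from $1/2$ at $\tau=0$ to $2/3$ at $\tau=\infty$.

The exponent also compares favorably with the general i.i.d. theory. For a clippable loss with variance exponent $\theta$, and under a weaker capacity condition of $L^2$ type, [16, Section 7.4] gives the exponent
$$
1/\max\{\iota\rho+2-\theta+\theta\iota/2,\ 1+\rho\}.
$$
For $\gamma=1$ and $b\ge1$, our exponent is never smaller. It is strictly larger when, for example, $r=1$, $0<\theta<1$ and $\iota<2$.

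We now turn to lower bounds. In both theorems, $p,q,r,\tau,\vartheta$ are arbitrary, mixing is in the sense of (2.1), and the constants in the assumptions are chosen suitably and independently of $m$.

**Theorem 2.4.** *Let $0<\iota<2$ and let $\mathcal H_K$ be the Sobolev space $W_2^{1/\iota}[0,1]$. For every $m$ and every estimator $\hat f$, each of the following inequalities holds with probability at least $c$ for some process satisfying Assumptions 2.1–2.3, (2.1) and $\Delta=0$.*

*(i) $\mathcal E(\hat f)-\mathcal E^*\ge cm^{-1/(\iota\rho+\chi)}$.*

*(ii) If $p>0$: $\ \mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\ge cm^{-1/(\iota\rho+\max\{\chi_2,\gamma\})}$.*

*(iii) If $p=\tau=0$: $\ \mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\ge cm^{-1/(2\iota\rho+2\chi_1)}$.*

Thus the rate in (2.5) is minimax optimal for identical marginals, up to the factor $\mathcal L^6$.

**Theorem 2.5.** *Let $0<\iota<2$ and $b\in(0,1]\cup\{\infty\}$. Suppose that $\tau=0$, or that $1/\xi$ equals one of $\iota\rho+\chi_2$, $\iota\rho+\chi_3$ and $(1+\rho)/b$. Then there is a kernel with the following property. For all large $m$ and every choice of $\lambda>0$, possibly depending on the sample, some process satisfying Assumptions 2.1–2.4 and (2.1) gives*
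$$
\operatorname{Prob}\big\{\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\ge cm^{-\varsigma\xi}\big\}\ge c.
$$

For example, let $p>0$, $\tau=0$ and $b=\infty$. No method beats the exponent $1/(2+\iota\rho)$, even on independent data. The scheme (1.1) attains it if and only if $\gamma+\mu(\gamma-\iota)\le2$.

Our results do not decide whether (2.6) is sharp when $\tau>0$ and $\chi_1$ alone determines $\xi$, or whether a logarithm is needed at critical parameters.

## 3. Error analysis

The following comparison theorem reduces the problem to the generalization error.

**Lemma 3.1** ([2]; see [3, Lemma 3.1]). *Under Assumption 2.3, every measurable $f:X\to\mathbb R$ satisfies $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le C(\mathcal E(f)-\mathcal E^*)^\varsigma$.*

In this section Assumptions 2.1–2.3 and one of (2.1), (2.2) are in force. Fix $T\ge1$ and $\varepsilon\in[1/m,1]$ with $\Delta\le C\varepsilon^{1+\rho}$. Constants do not depend on $T$ or $\varepsilon$. Put
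$$
\lambda=\varepsilon^{1/r},\qquad R=\sqrt T\varepsilon^{-\rho},\qquad\text{so that }\lambda R^2=T\varepsilon.
$$
We treat two cases together:

- (I) $\mu=\rho$, $M=\infty$ and $M'=(1+\kappa)R$. This case is allowed for all $q$.
- (II) $\mu=1/q<\rho$ and $M=M'=\varepsilon^{-\mu}$.

The quantities $\chi_3$, $\chi$ and $\mathcal L$ are computed with this $\mu$. In both cases
$$
V(M)\le C\varepsilon,\qquad 1\le M'\le(1+\kappa)\sqrt T\varepsilon^{-\mu},\qquad \|\pi_Mf\|_\infty\le M'\ \ (f\in B_R).
$$

### 3.1. Error decomposition

Define
$$
\mathcal J(f)=\mathcal E(\pi_Mf)-\mathcal E^*+\lambda\|f\|_K^2,\qquad\mathcal F=\{f\in\mathcal H_K:\mathcal J(f)\le T\varepsilon\}\subset B_R,
$$
$$
g_f(z)=V(y\,\pi_Mf(x))-V(y\,\pi_{M'}f^*(x)),\qquad S(g)=\frac1m\sum_{i=1}^m\big(g(z_i)-\mathbb Eg(z_i)\big).
$$
Let $\bar{\mathcal E}$ be the generalization error under $\bar P$. The drift error, the sample error and the projection error are
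$$
\mathcal P=\sup_{f\in\mathcal F}|\bar{\mathcal E}(\pi_Mf)-\mathcal E(\pi_Mf)|,\qquad
\mathcal S=\sup_{f\in\mathcal F}|S(g_f)|,\qquad
U=\frac1m\sum_{i=1}^m(-y_if_\lambda(x_i)-M)_+.
$$
The definition of $V$ gives
$$
(-t-M)_+-V(M)\le V(t)-V(\pi_Mt)\le(-t-M)_+.\tag{3.1}
$$
In particular, $\mathcal J(f_\lambda)\le\mathcal D(\lambda)+V(M)\le C\varepsilon$.

The next lemma adapts a convexity argument of van de Geer [19]. It replaces the iteration used in [3].

**Lemma 3.2.** *If $\mathcal J(f_\lambda)\le T\varepsilon<\mathcal J(f_{\mathbf z,\lambda})$, then*
$$
T\varepsilon\le\mathcal D(\lambda)+2V(M)+U+2\mathcal P+2\mathcal S.
$$

**Proof.** By continuity, some $f$ on the segment from $f_\lambda$ to $f_{\mathbf z,\lambda}$ has $\mathcal J(f)=T\varepsilon$. The objective in (1.1) is convex, so its value at $f$ is at most its value at $f_\lambda$. By (3.1),
$$
\mathcal E_{\mathbf z}(\pi_Mf)+\lambda\|f\|_K^2\le\mathcal E_{\mathbf z}(\pi_Mf_\lambda)+\lambda\|f_\lambda\|_K^2+V(M)+U.
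$$
Both $f$ and $f_\lambda$ lie in $\mathcal F$. Replacing $\mathcal E_{\mathbf z}$ by $\bar{\mathcal E}$ costs $|S(g_f)-S(g_{f_\lambda})|\le2\mathcal S$. Replacing $\bar{\mathcal E}$ by $\mathcal E$ costs at most $2\mathcal P$. Hence $\mathcal J(f)\le\mathcal J(f_\lambda)+V(M)+U+2\mathcal P+2\mathcal S$. □

### 3.2. Bounds on drift error

**Lemma 3.3.** *If $\varphi:[0,1]\to\mathbb R$ has uniform norm and Lipschitz constant at most $A$, then*
$$
\Big|\int\varphi(\eta)\,d(\bar P_X-P_X)\Big|\le A\Delta.\tag{3.2}
$$
*For $f\in\mathcal H_K$ and $1\le L\le\infty$,*
$$
|\bar{\mathcal E}(\pi_Lf)-\mathcal E(\pi_Lf)|\le C(1+\|f\|_K)\Delta.\tag{3.3}
$$

**Proof.** Both claims are trivial if $\bar P_X=P_X$. Otherwise (3.2) follows from $\|\varphi(\eta)\|_{C^s}\le A(1+|\eta|_{C^s})$. The reproducing property gives $\|f\|_\infty\le\kappa\|f\|_K$ and $|f|_{C^s}\le\kappa_s\|f\|_K$. Since $V$ and $\pi_L$ are 1-Lipschitz, the function $\eta V(\pi_Lf)+(1-\eta)V(-\pi_Lf)$ has $C^s$ norm at most $C(1+|\eta|_{C^s})(1+\|f\|_K)$. This proves (3.3). □

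Write $\Phi_x(t)=\eta(x)V(t)+(1-\eta(x))V(-t)$.

**Proposition 3.1.** *We have $\mathcal P\le C\sqrt T\varepsilon$, $\ \mathbb EU\le C\varepsilon$, and $\int g_f\,d\bar P\le CT\varepsilon$ for all $f\in\mathcal F$.*

**Proof.** The first bound follows from (3.3) and $R\Delta\le C\sqrt T\varepsilon$. Assumption 2.1 gives $\|f_\lambda\|_K\le\sqrt{C_r}\varepsilon^{-\rho}$. So (3.1) and (3.3) yield
$$
\mathbb EU\le\bar{\mathcal E}(f_\lambda)-\bar{\mathcal E}(\pi_Mf_\lambda)+V(M)\le\mathcal E(f_\lambda)-\mathcal E^*+C\varepsilon\le C\varepsilon.
$$
Finally, $\Phi_x(\pi_{M'}f^*(x))=\min_{|t|\le M'}\Phi_x(t)$ is at most $1$ and is $(1+M')$-Lipschitz as a function of $\eta(x)$. By (3.2), (3.3) and $M'\le CR$,
$$
\int g_f\,d\bar P\le\mathcal E(\pi_Mf)-\mathcal E(\pi_{M'}f^*)+CR\Delta\le CT\varepsilon.\qquad\square
$$

### 3.3. Bounds on sample error

We first record the curvature of $V$. Put $G(t,a)=V(t)-V(a)+\psi(a)(t-a)\ge0$. For $t>t_p$,
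$$
\psi(t)\asymp(1+t)^{-q-1},\qquad V''(t)\asymp(1+t)^{-q-2},\qquad V''(t)\ge\psi(t)^2.\tag{3.4}
$$
Indeed, with $D=(1+p)t-p+q\ge q$ we have $\psi=(q/D)^{q+1}$, $V''=(q+1)(1+p)\psi/D$ and $D\psi\le q$.

**Lemma 3.4.** *For $t,a\ge t_p$,*
$$
G(t,a)\ge\frac13\big(V(t)-V(a)\big)^2,\qquad G(t,a)\ge\frac{c\,\psi(a)(t-a)^2}{1+a+|t-a|}.
$$

**Proof.** By (3.4), $e^{-V}$ is concave on $[t_p,\infty)$. With $v=V(t)-V(a)\in[-1,1]$, the tangent inequality at $a$ gives $G(t,a)\ge v+e^{-v}-1\ge v^2/3$.

On $(t_p,2a+1]$ we have $V''\ge c\psi(a)/(1+a)$. This proves the second bound for $t\le2a+1$. For larger $t$, convexity gives $G(t,a)\ge\frac{t-a}{1+a}G(2a+1,a)\ge c\psi(a)(t-a)$. □

The approximation condition limits the mass of the points at which $f^*$ is large. This is why the rate involves $\min\{\rho,1/q\}$.

**Lemma 3.5.** *There is a constant $L_0\ge1$ such that, for $L\ge L_0$,*
$$
\int_{\{|f^*|>L\}}w\,d\bar P_X\le C\big(L^{-1-1/\mu}+\Delta\big).
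$$
*The first term on the right is read as $0$ when $\mu=0$.*

**Proof.** We first show that, for large $L$,
$$
\psi(L)P_X(|f^*|>L)\le CL^{-1-1/\mu}.\tag{3.5}
$$
For $\mu=1/q$ this follows from (3.4). Let $\mu=\rho$ and $L\ge2$, and suppose that $\|f_{\lambda'}\|_\infty\le L/2$. At a point with $f^*(x)>L$, the function $\Phi_x$ is non-increasing on $(-\infty,L]$. Therefore
$$
\Phi_x(f_{\lambda'}(x))-\inf\Phi_x\ge\Phi_x(L/2)-\Phi_x(L)\ge\tfrac12G(L/2,L)\ge cL\psi(L).
$$
Points with $f^*(x)<-L$ are symmetric. Integration gives $cL\psi(L)P_X(|f^*|>L)\le C_r(\lambda')^r$.

Now $\|f_{\lambda'}\|_\infty\le\kappa\sqrt{C_r}(\lambda')^{-r\rho}$. If $\rho>0$, choose $\lambda'$ to make this bound equal to $L/2$. If $\rho=0$, take $L\ge2\kappa\sqrt{C_r}$ and let $\lambda'\to0$. This proves (3.5).

Put $\varphi=(2\psi(L)-w)_+$. By (2.3), $w\le\psi(L)\le\varphi$ on $\{|f^*|>L\}$. Where $\varphi>0$, we have $\psi(|f^*|)\le2w<4\psi(L)$. By (3.4), this forces $|f^*|>cL$ when $L$ is large. Thus $\int\varphi\,dP_X\le CL^{-1-1/\mu}$ by (3.5), and (3.2) completes the proof. □

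The following lemma is the key estimate. It takes the place of a variance bound. Put $v_0=2(1+\kappa)\varepsilon^{-\mu}$ and
$$
\omega_1(v)=\min\Big\{1,\Big(\frac\varepsilon{v^2}\Big)^{\frac{1+\mu}{1+2\mu}}\Big\},\qquad\omega_2(v)=\Big(\frac\varepsilon v\Big)^\theta\mathbf 1_{\{v<8\}}.
$$

**Lemma 3.6.** *For $f\in\mathcal F$ and $0<v\le v_0$,*
$$
\bar P\big(|g_f|>\sqrt Tv\big)\le C\sqrt T\big(\omega_1(v)+\omega_2(v)\big).
$$

**Proof.** Put $t=\pi_Mf(x)$, $a=\pi_{M'}f^*(x)$ and $e(x)=\Phi_x(t)-\Phi_x(a)\ge0$. We claim that, for $u>0$ and $L\ge1$,
$$
P(|g_f|>u\,|\,x)\le C\frac{L+u}{u^2}\,e+w\mathbf 1_{\{|f^*|>L\}}+\mathbf 1_{\{p>0,\ u<8,\ e\ge|f_P|u/2\}}.\tag{3.6}
$$
By symmetry we may assume $\eta(x)\ge1/2$, so that $a\ge t_p$. Let $t^+=\max\{t,t_p\}$. Since $a$ minimizes the convex function $\Phi_x$ on $[-M',M']$,
$$
e\ge\Phi_x(t^+)-\Phi_x(a)\ge\tfrac12G(t^+,a),\qquad e\ge\Phi_x(t)-\Phi_x(t^+).
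$$
If $|g_f(x,y)|>u$, then one of the following three cases occurs.

*Case 1: $y=1$ and $|V(t^+)-V(a)|>u/2$.* Lemma 3.4 gives $1\le24e/u^2$.

*Case 2: $y=-1$ and $|t^+-a|>u/2$.* This label has conditional probability $w\le\psi(a)$. If $f^*(x)>L$, the second term of (3.6) covers it. Otherwise $a\le L$, and Lemma 3.4 gives $e\ge cwu^2/(L+u)$.

*Case 3: $d_1:=t_p-t>u/2$.* With $d_2=(d_1-2t_p)_+$,
$$
e\ge(2\eta-1)d_1+(1-\eta)G(t_p+d_2,t_p)\ge\frac{c\,d_2^2}{2+d_2},
$$
because $(2\eta-1)+(1-\eta)\ge1/2$. If $p=0$ or $u\ge8$, then $d_2\ge u/4$, and so $e\ge cu^2/(1+u)$. Otherwise we use $e\ge|f_P|u/2$.

This proves (3.6). The lemma is trivial for $v\le\sqrt\varepsilon$. For $v>\sqrt\varepsilon$, take
$$
u=\sqrt Tv,\qquad L=L_0(v^2/\varepsilon)^{\mu/(1+2\mu)}.
$$
Since $v\le v_0$ and $\mu\le\rho$, we have $\Delta\le C\varepsilon/v\le C\omega_1(v)$. By Proposition 3.1 and Lemma 3.5, the $\bar P_X$-integral of the first two terms of (3.6) is at most
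$$
C\Big(\frac{L\varepsilon}{v^2}+\frac{\sqrt T\varepsilon}v+L^{-1-1/\mu}+\Delta\Big)\le C\sqrt T\omega_1(v).
$$
The third term is present only if $p>0$ and $v<8$. For $0<h\le1$, apply (3.2) to $\min\{1,(2-|f_P|/h)_+\}$ and use Markov's inequality. This gives
$$
\bar P_X(e\ge|f_P|u/2)\le\bar P_X(|f_P|\le h)+\frac{CT\varepsilon}{hu}\le P_X(|f_P|\le2h)+\frac{C\sqrt T\varepsilon}{hv}.
$$
Take $h=(\varepsilon/v)^{1-\theta}$ if $\tau<\infty$, and $h=\min\{1,C_\tau/4\}$ if $\tau=\infty$. The right side is then at most $C\sqrt T\omega_2(v)$. □

Next we bound the deviations of a finite class of functions with small supports. The block length depends on the size of the class, so it will change along the chaining. This idea is taken from Doukhan, Massart and Rio [7] and Deb and Mukherjee [6].

**Lemma 3.7.** *Let $H\ge1$ and $0<\omega\le1$. Let $\mathscr G$ consist of at most $e^H$ functions with $\|g\|_\infty\le u$ and $\bar P(g\ne0)\le\omega$. With $n$ as in (2.7), put*
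$$
\Psi=\Big(\frac Hn\Big)^{1/\gamma}+\mathbf 1_{\{\gamma<2\}}\Big(\frac{\omega^{2-\gamma}H}n\Big)^{1/2}.
$$
*On an enlarged probability space there is $W\ge0$ with $\mathbb EW\le C\delta u\Psi$ such that, with probability at least $1-\delta e^{-H}$,*
$$
\max_{g\in\mathscr G}|S(g)|\le C\mathcal L^{1/2}u\Psi+W.
$$

**Proof.** Since $|S(g)|\le2u$, we may assume $H\le n$. Divide the sample into consecutive blocks of length $k$, the last one possibly shorter. Berbee's coupling lemma [4] (see also [7]) provides copies of the odd blocks that are mutually independent, have the original laws, and each differ from the original with probability at most $\beta(k)$. The same holds for the even blocks. Denote the copied observations by $z_i'$ and put
$$
W=\frac{2u}m\#\{i:z_i'\ne z_i\}.
$$
Then $\mathbb EW\le2u\beta(k)$, and passing to the copies changes $S(g)$ by at most $W$.

For $g\in\mathscr G$ and $l\ge1$,
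$$
|\operatorname{Cov}(g(z_i),g(z_{i+l}))|\le2u^2\min\{\operatorname{Prob}(g(z_i)\ne0),\beta(l)\}.
$$
Hence the variances of the block sums add up to at most $4u^2m\Lambda$, where
$$
\Lambda=\omega+\sum_{1\le l<\min\{k,m\}}\min\{\omega,\beta(l)\}.
$$
Each centered block sum is bounded by $2uk$. Apply Bernstein's inequality to the odd and to the even copies, and take a union bound. Outside an event of probability $4e^{H-4H\ell}\le\delta e^{-H}$,
$$
\max_{g\in\mathscr G}|S(g)|\le Cu\Big(\sqrt{\frac{\Lambda H\ell}m}+\frac{kH\ell}m\Big)+W.
$$

Under (2.1) with $\vartheta<\infty$, take $k=\lceil(m/(\delta H\ell))^{1/(1+\vartheta)}\rceil$. Then $kH\ell/m$ and $k^{-\vartheta}/\delta$ are both at most $C(H/n)^{1/\gamma}$. The variance term is bounded as follows.

- If $\vartheta>1$, then $\Lambda\le C\omega^{1-1/\vartheta}=C\omega^{2-\gamma}$.
- If $\vartheta=1$, then $\Lambda\le C\mathcal L$.
- If $\vartheta<1$, then $\Lambda H\ell/m\le Ck^{-\vartheta}\cdot kH\ell/m\le C(H/n)^{2/\gamma}$.

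For independent samples take $k=1$. Under (2.2), take $k=\lceil(\beta_1^{-1}\log(em/\delta))^{1/\vartheta}\rceil$, and use $\Lambda\le k\omega$ and $\beta(k)\le\beta_0\delta/m$. □

**Proposition 3.2.** *Let $\Gamma=\max\{1,\varepsilon^{-\iota\rho-\chi}/n\}$. With confidence $1-2\delta/3$,*
$$
\mathcal S\le CT^{3/4}\Gamma\mathcal L^{3/2}\varepsilon.
$$

**Proof.** Put $v_j=2^{-j}v_0$ and $u_j=\sqrt Tv_j$. Let $J$ be the first index with $v_J\le\varepsilon$, so that $J\le C\log(e/\varepsilon)$. The map $f\mapsto g_f$ is 1-Lipschitz in the uniform norm. Hence $\{g_f:f\in\mathcal F\}$ contains a $u_j$-net whose cardinality has logarithm at most $C_\iota(2R/u_j)^\iota$.

For $g=g_f$, let $g_j$ be a nearest element of this net. Put $\tilde g_j=g_j\mathbf 1_{\{|g_j|>u_j\}}$ for $j\ge1$, and $\tilde g_0=0$. Since $\|g\|_\infty\le2M'\le u_0$, we have $\|g-\tilde g_j\|_\infty\le2u_j$ for all $j$. The increments $\tilde g_j-\tilde g_{j-1}$ have three properties.

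- They are bounded by $6u_j$.
- By Lemma 3.6, each vanishes outside a set of $\bar P$-measure at most $C\sqrt T(\omega_1(v_j)+\omega_2(v_j))$.
- There are at most $e^{H_j}$ of them, where $H_j=C_1(\varepsilon^{-\rho}/v_j)^\iota$.

As $H_j\ge cC_12^{j\iota}$, we can choose $C_1$ so that $\sum_je^{-H_j}\le1/3$. Also $H_j/n\le C\Gamma\varepsilon^\chi v_j^{-\iota}$.

Apply Lemma 3.7 at each level, and apply Markov's inequality once to the sum of the variables $W$. Since $(2-\gamma)/2\le1/2$, we obtain with confidence $1-2\delta/3$ that
$$
\mathcal S\le CT^{3/4}\Gamma\mathcal L^{1/2}\varepsilon\Big(1+\sum_{j=1}^JA_0(v_j)+\mathbf 1_{\{\gamma<2\}}\sum_{j=1}^J\big(A_1(v_j)+A_2(v_j)\big)\Big),
$$
where
$$
A_0(v)=\frac v\varepsilon\big(\varepsilon^\chi v^{-\iota}\big)^{1/\gamma},\qquad A_i(v)=\frac v\varepsilon\big(\omega_i(v)^{2-\gamma}\varepsilon^\chi v^{-\iota}\big)^{1/2}\quad(i=1,2).
$$
On each interval below, the function listed is a multiple of a power of $v$ whose exponent does not depend on $\varepsilon$.

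| Function | Interval | Value at left end | Value at right end |
|---|---|---|---|
| $A_0^\gamma$ | $[\varepsilon,\varepsilon^{-\mu}]$ | $\varepsilon^{\chi-\iota}$ | $\varepsilon^{\chi-\chi_3}$ |
| $A_1^2$ | $[\varepsilon,\sqrt\varepsilon]$ | $\varepsilon^{\chi-\iota}$ | $\varepsilon^{\chi-\chi_1}$ |
| $A_1^2$ | $[\sqrt\varepsilon,\varepsilon^{-\mu}]$ | $\varepsilon^{\chi-\chi_1}$ | $\varepsilon^{\chi-\chi_3}$ |
| $A_2^2$ | $[\varepsilon,1]$ | $\varepsilon^{\chi-\iota}$ | $\varepsilon^{\chi-\chi_2}$ |

All these values are at most $1$, because $\iota\le\chi_1$. Only a bounded number of nonzero terms lie outside the intervals, and they are comparable to the endpoint values.

On each interval the sum is geometric. It is bounded if its ratio differs from $1$. If the ratio is $1$, it is at most $C\log(e/\varepsilon)$ times either endpoint value, which is still bounded unless both exponents in that row vanish. That happens only if $\chi=\iota$, which forces $\iota=2$, or if $\chi=\chi_1=\chi_3$. So every sum is at most $C\mathcal L$. □

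### 3.4. Fast learning rates by localization

**Proposition 3.3.** *With confidence $1-\delta$,*
$$
\mathcal J(f_{\mathbf z,\lambda})\le C\big(\Gamma^4\mathcal L^6+\delta^{-1}\mathbf 1_{\{M<\infty\}}\big)\varepsilon.
$$

**Proof.** Take $T=C_2(\Gamma^4\mathcal L^6+\delta^{-1}\mathbf 1_{\{M<\infty\}})$. For large $C_2$ we have $\mathcal J(f_\lambda)\le T\varepsilon$. If $M=\infty$, then $U=0$. Otherwise $U\le C\varepsilon/\delta$ with confidence $1-\delta/3$, by Proposition 3.1.

Suppose that this bound and that of Proposition 3.2 hold. If $\mathcal J(f_{\mathbf z,\lambda})>T\varepsilon$, Lemma 3.2 gives
$$
T\le C\big(1+\delta^{-1}\mathbf 1_{\{M<\infty\}}+\sqrt T+T^{3/4}\Gamma\mathcal L^{3/2}\big).
$$
This is false when $C_2$ is large enough. □

## 4. Proofs of main results

We prove the general upper bounds first, then the special case, and then the lower bounds.

**Proof of Theorem 2.2.** Take $\varepsilon=m^{-\xi}$. Use case (II) if $q\rho>1$ and case (I) otherwise. By (2.4), we have $\varepsilon\ge1/m$, $\Delta\le C\varepsilon^{1+\rho}$ and $\Gamma\le m/n$. Since $(m/n)^4=\ell^4\delta^{-4/\vartheta}\le C\delta^{-1-4/\vartheta}$, Proposition 3.3 gives (2.5). Projection preserves signs, so Lemma 3.1 gives (2.6). □

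**Proof of Theorem 2.3.** For (i), make the same choices and keep the factor $(m/n)^4$. For (ii), use case (I) with $\varepsilon=n^{-\xi_0}$. Then $\Gamma=1$, and the conditions on $\varepsilon$ hold because $1\le n\le m$. □

**Proof of Theorem 2.1.** Here $\rho=\mu=0$ and $\gamma=1$, so $1/\xi=\max\{1+\iota/2,\,2-\theta\}$. As $\iota\to0$, the product $\varsigma\xi$ tends to $\frac{\tau+1}{\tau+2}$, both for $p>0$ and for $p=0$. Choose $\iota$ with $\varsigma\xi>a$, and apply Theorem 2.3(i) with $\alpha=\xi$. The powers of $\log(em)$ are absorbed by $m^{a-\varsigma\xi}$. □

The lower bounds use discrete distributions. For $|t|>t_p$, an *atom of type $(t,\nu)$* is a point at which $P$ gives mass $\nu$ to the label $\operatorname{sgn}t$ and mass $\nu\psi(|t|)$ to the other label. At such a point $f^*=t$, and a wrong sign adds $\nu(1-\psi(|t|))$ to the misclassification error.

If $t>0$, the value $f(x)=t'$ adds at least $\nu G(t',t)$ to $\mathcal E(f)-\mathcal E^*$, with equality for $t'\ge0$. We also have
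$$
G(0,t)\le t(1-\psi(t)),\qquad G(t',t)\le V(t')\quad(t'\le t).\tag{4.1}
$$
For $0<h\le1/2$, define $t(h)$ by $\psi(t(h))=1-h$. Then $t_p<t(h)\le1$, since $q(2^{1/(q+1)}-1)\le1$. If $p=0$, then $t(h)\asymp h$.

**Lemma 4.1.** *Let $P$ consist of finitely many atoms, and let $0<\varepsilon\le1$.*

*(i) Suppose that $f^*$ agrees on the atoms with a function of norm at most $C\varepsilon^{-\rho}$. Suppose also that, for each $\lambda\in[\varepsilon^{1/r},1]$, some $f$ with $\|f\|_K\le C\lambda^{-r\mu}$ has $\mathcal E(f)-\mathcal E^*\le C\lambda^r$. Then Assumption 2.1 holds with a constant independent of $\varepsilon$.*

*(ii) Suppose that each atom has target at least $2$ or target $\pm t(h)$. If $h=1/2$, or if the atoms of the second kind have total mass at most $(2h)^\tau$, then Assumption 2.3 holds with $C_\tau=1/4$.*

*(iii) Let $A\subset Z$ have $P(A)=\omega\in(0,1/2]$, and put $k=\lceil\omega^{-1/\vartheta}\rceil$. Generate independent blocks of length $k$ as follows. With probability $\omega$ the block is* frozen, *meaning that it repeats one draw from $P(\cdot|A)$. Otherwise it consists of independent draws from $P(\cdot|A^c)$. Then every observation has law $P$, and (2.1) holds with $\beta_0=2$.*

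**Proof.** (i) For $\lambda\le\varepsilon^{1/r}$, we have $\mathcal D(\lambda)\le C\lambda\varepsilon^{-2\rho}\le C\lambda^r$. For $\varepsilon^{1/r}\le\lambda\le1$, use $\lambda^{1-2r\mu}\le\lambda^r$. For $\lambda>1$, use $f=0$.

(ii) We have $|f_P|\ge1/3$ at atoms of the first kind, and $|f_P|>h/2$ at those of the second. So for $t<1$ the set $\{|f_P|\le t/4\}$ is null unless $t>2h$, and then its mass is at most $t^\tau$.

(iii) The claim about the marginals is immediate, and $\beta(l)=0$ for $l\ge k$. Consider two disjoint parts of one block. Their joint law and the product of their laws both dominate $(1-\omega)^2$ times the same product probability measure. Hence $\beta(l)\le2\omega\le2l^{-\vartheta}$ for $1\le l<k$. □

Repeating observations within blocks is a standard device for lower bounds (see, e.g., [5]). Here only the rare set $A$ is repeated.

To check the second hypothesis of (i), we will use $t_\lambda=2\lambda^{-r\mu}$. For $\varepsilon\le\lambda^r\le1$, the inequality $\mu q\le1$ gives
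$$
2\le t_\lambda\le2\varepsilon^{-\mu},\qquad\varepsilon^{1-\mu q}V(t_\lambda)\le C\varepsilon^{1-\mu q}\lambda^{r\mu q}\le C\lambda^r.\tag{4.2}
$$

**Proof of Theorem 2.4.** Assumption 2.2 follows from the Sobolev embedding theorem and the classical entropy estimate for Sobolev balls [8]. We use Assouad's method [18, Section 2.7].

*Step 1: the distributions.* Take $2N$ equally spaced points $x_j^\pm$, $1\le j\le N$, in $[1/2,1]$. For $\sigma\in\{+,-\}^N$, let $P_\sigma$ have an atom of type $(t_1,\nu/N)$ at $x_j^{\sigma_j}$ and an atom of type $(t_0,\nu/N)$ at $x_j^{-\sigma_j}$. Put the remaining mass at $0$, with target $2$. We use four families.

| Family | $t_0,\ t_1$ | $\nu$ | $\chi'$ |
|---|---|---|---|
| (a) | $2,\ 2+\sqrt\varepsilon$ | $1/8$ | $\chi_1$ |
| (b), for $p>0$ | $-t(h),\ t(h)$, with $h=\varepsilon^{1-\theta}/2$ | $\varepsilon^\theta/8$ | $\chi_2$ |
| (c) | $L,\ 2L$, with $L=2\varepsilon^{-\mu}$ | $\varepsilon^{1-\mu q}/8$ | $\chi_3$ |
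| (d), for $p=\tau=0$ | $-t(h),\ t(h)$, with $h=\sqrt\varepsilon/2$ | $1/8$ | $\chi_1$ |

In each family, put
$$
\varepsilon=m^{-1/(\iota\rho+\chi')},\qquad N=\Big\lceil\Big(\frac{\varepsilon^{-\rho}}{t_1-t_0}\Big)^\iota\Big\rceil.
$$
The quantity inside the ceiling is bounded below by a positive constant.

In (a) and (d) the sample is i.i.d. In (b) we use Lemma 4.1(iii) with $A=\{x_j^\pm\}_j\times\{-1,1\}$, so that $\omega\asymp\varepsilon^\theta$. In (c) we use it with $A=\{x_j^\pm\}_j\times\{-1\}$, so that $\omega\asymp\varepsilon^{1+\mu}$. In both cases $\omega$ and $P_\sigma(\cdot|A^c)$ do not depend on $\sigma$.

*Step 2: the assumptions.* Lemma 4.1(ii) gives the noise condition. Fix a smooth $\varphi$ with $\varphi(0)=0$ and $\varphi=1$ on $[1/2,1]$.

A sum of $N$ disjoint smooth bumps of height $u$ and width $c/N$ has $W_2^l$ norm at most $C_luN^l$ for each integer $l\ge0$. By interpolation, its norm in $\mathcal H_K$ is at most $CuN^{1/\iota}$. Add such bumps, of height $t_1-t_0$, to $2+(t_0-2)\varphi$. The result interpolates $f^*$ and has norm at most $C\varepsilon^{-\rho}$.

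For the second hypothesis of Lemma 4.1(i), take $f=2$ in (a), whose excess error is at most $C\varepsilon$. In (b) and (d), take $f=2(1-\varphi)$, whose excess error is at most $2\nu h\,t(h)\le C\varepsilon$ by (4.1). In (c), take $f=2+(t_\lambda-2)\varphi$ and use (4.1) and (4.2).

*Step 3: testing.* Let $\sigma$ and $\sigma'$ differ in one coordinate, and put
$$
\mathsf H^2=\sum_z\big(\sqrt{P_\sigma(z)}-\sqrt{P_{\sigma'}(z)}\big)^2\le\tfrac12.
$$
The laws of one block have the same squared Hellinger distance. The definitions give:

- in (a) and (d), $\mathsf H^2\le C\varepsilon/N$ and $k=1$;
- in (b), $\mathsf H^2\le C\varepsilon^{2-\theta}/N$ and $k\asymp\varepsilon^{-\theta(\gamma-1)}$;
- in (c), $\mathsf H^2\le C\varepsilon^{1+\mu}/N$ and $k\asymp\varepsilon^{-(1+\mu)(\gamma-1)}$.

In every case $m\mathsf H^2/k\le Cm\varepsilon^{\iota\rho+\chi'}=C$. So the Hellinger affinity of the two sample laws is at least $(1-\mathsf H^2/2)^{\lceil m/k\rceil}\ge c$. The two error probabilities of any test between them add up to at least half the squared affinity.

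Put $\hat\sigma_j=+$ if $\hat f(x_j^+)\ge\bar t:=(t_0+t_1)/2$, and $\hat\sigma_j=-$ otherwise. Averaging over $\sigma$ shows that, for some $\sigma$, the expected number of wrong coordinates is at least $cN$. This number is at most $N$, so it is at least $cN/2$ with probability at least $c/2$.

*Step 4: the cost of an error.* In (a) and (c), convexity and Lemma 3.4 show that a wrong coordinate adds at least
$$
\frac\nu N\min_{i=0,1}G(\bar t,t_i)\ge\frac{c\varepsilon}N
$$
to the excess generalization error. In (b) and (d), it adds $\nu h/N$ to the excess misclassification error. This equals $\varepsilon/(16N)$ in (b) and $\sqrt\varepsilon/(16N)$ in (d).

Family (d) proves (iii). Family (b) remains admissible when $\theta$ is replaced by $1$, because then $h=1/2$; in that case $\chi'=\gamma$. The two versions of (b) prove (ii).

For $p>0$, families (a)–(c) and Lemma 3.1 prove (i). For $p=0$, families (a) and (c) suffice. Indeed $\chi_2=\gamma$, which is at most $\chi_3$ if $\gamma\ge\iota$ and at most $\chi_1$ otherwise. □

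**Proof of Theorem 2.5.** Theorem 2.4 settles the case $1/\xi=\iota\rho+\chi_2$ with $p>0$, and the case $1/\xi=\iota\rho+\chi_1$ with $p=\tau=0$. If $p>0$ and $\tau=0$, then $\chi_1<\chi_2$. If $p=0$ and $\chi=\chi_2$, then $\gamma\ge\chi_1>\iota$, so $\chi=\chi_3$ as well. It remains to treat $1/\xi=\iota\rho+\chi_3$ and $1/\xi=(1+\rho)/b$. Put $\varepsilon=m^{-\xi}$.

*Step 1: the kernel.* Let $X=[0,1]^2$ and $\alpha=1/\iota-1/2>0$. For $x=(x^{(1)},x^{(2)})$, define
$$
\phi_0(x)=x^{(1)},\qquad\phi_j(x)=j^{-\alpha}\sin\Big(\frac{2\pi}{x^{(2)}}\Big)\mathbf 1_{\{1/(j+1)\le x^{(2)}\le1/j\}}\quad(j\ge1).
$$
Let $K(x,x')=\sum_{j\ge0}\phi_j(x)\phi_j(x')$. Then $\mathcal H_K$ consists of the functions $f=\sum_ja_j\phi_j$ with $\|f\|_K^2=\sum_ja_j^2<\infty$.

At each point, at most one $\phi_j$ with $j\ge1$ is nonzero. Also $|\phi_j(x)-\phi_j(x')|\le Cj^{2s-\alpha}|x-x'|^s$. So the first part of Assumption 2.2 holds with $s=\min\{1,\alpha/2\}$.

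To cover $B_1$, round each $j^{-\alpha}a_j/u$, $j\ge1$, toward zero to an integer $k_j$. This changes $f$ by at most $u$, and $\sum_jk_j^2j^{2\alpha}\le u^{-2}$. Let $\Theta(t)=\sum_{k\in\mathbb Z}e^{-tk^2}$. For every $t>0$, the logarithm of the number of such integer sequences is at most
$$
tu^{-2}+\sum_{j\ge1}\log\Theta(tj^{2\alpha})\le tu^{-2}+t^{-1/(2\alpha)}\int_0^\infty\log\Theta(v^{2\alpha})\,dv.
$$
The integral is finite, and $t=u^{2-\iota}$ gives the bound $Cu^{-\iota}$. Rounding $a_0$ adds at most $\log(1+2/u)$. Since one ball suffices for $u\ge\kappa$, Assumption 2.2 holds.

*Step 2: the atoms that will be misclassified.* Let $c_0\le1/16$ be a small positive constant, chosen below. Put
$$
h=\varepsilon^{1-\varsigma}/2,\qquad t^\circ=t(h)\asymp h,\qquad\nu^\circ=c_0\varepsilon^{2\varsigma-1}.
$$
Note that $h=1/2$ when $p>0$. We have
$$
\nu^\circ h\,t^\circ\asymp\nu^\circ(t^\circ)^2\asymp c_0\varepsilon,\qquad\nu^\circ h=c_0\varepsilon^\varsigma/2.
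$$
Both constructions use atoms $x_j^\circ$, $2\le j\le N+1$, of type $(t^\circ,\nu^\circ/N)$. They are placed so that
$$
\phi_0(x_j^\circ)=0,\qquad\phi_j(x_j^\circ)=s_Nt^\circ/L,\qquad s_N=(N+1)^{-\alpha},
$$
where $N$ and $L\ge1$ are specified below. Any unassigned mass is put, with target $2$, at a point where $\phi_0=0$ and $\phi_1=1$. All other atoms will have targets at least $2$, so Lemma 4.1(ii) gives the noise condition.

Let $\Sigma_j$ be the sum of the labels observed at $x_j^\circ$. These atoms will lie outside the set $A$. Given the frozen blocks, if there are any, $\Sigma_j$ therefore has mean between $0$ and $2m\nu^\circ h/N$, and variance at most $4m\nu^\circ/N$. Consequently
$$
\mathbb E\,t^\circ|\Sigma_j|\le C\sqrt{c_0}\Big(\frac{m\varepsilon}N+\sqrt{\frac{m\varepsilon}N}\Big),\tag{4.3}
$$
with $C$ independent of $c_0$.

It suffices to show that, for each $j$, with probability at least $c$ the coefficient $a_j$ of $f_{\mathbf z,\lambda}$ is negative for all $\lambda>0$. Then, with probability at least $c/2$, at least $cN/2$ of the atoms $x_j^\circ$ are misclassified. This costs at least $c\nu^\circ h/2$, which is a constant multiple of $m^{-\varsigma\xi}$.

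*Step 3: the case $1/\xi=\iota\rho+\chi_3$.* Here $\chi_3\ge\chi_1>1$, so $\gamma>1$ or $\mu>0$. Put
$$
L=2\varepsilon^{-\mu},\qquad N=\lceil\varepsilon^{-\iota(\rho-\mu)}\rceil,\qquad\nu=\varepsilon^{1-\mu q}/16.
$$
For $2\le j\le N+1$, choose points $x_j^\pm$ with $\phi_0=1$ and $\phi_j=\pm s_N$. Give $x_j^+$ the type $(3L,\nu/N)$ and $x_j^-$ the type $(L,2\nu/N)$. The function
$$
2L\phi_0+2\phi_1+\frac L{s_N}\sum_{j=2}^{N+1}\phi_j
$$
interpolates $f^*$ and has norm at most $CLN^{1/\iota}\le C\varepsilon^{-\rho}$. By (4.1) and (4.2), the function $t_\lambda\phi_0+2\phi_1$ satisfies the second hypothesis of Lemma 4.1(i).

Generate the sample by Lemma 4.1(iii), with $A=\{x_j^\pm\}_j\times\{-1\}$. Then
$$
\omega\asymp\varepsilon^{1+\mu},\qquad\frac{m\omega}N\asymp k,\qquad\frac{m\varepsilon}N\asymp kL,\qquad\frac{m\nu}N\asymp kL^{q+1}\to\infty.\tag{4.4}
$$
Let $\#(x,y)$ be the number of occurrences of $(x,y)$ in the sample, and put
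$$
D_j=\#(x_j^-,1)-\#(x_j^+,1),\qquad D_j'=\#(x_j^+,-1)-\#(x_j^-,-1).
$$
Fix all coefficients except $a_j$. The derivative of the objective in (1.1) with respect to $a_j$, at $a_j=0$, is
$$
\frac{s_N}m\Big(\psi(a_0)D_j+\psi(-a_0)D_j'-\frac{t^\circ\Sigma_j}L\Big).\tag{4.5}
$$
It does not involve $\lambda$. Moreover, one of $\psi(a_0)$ and $\psi(-a_0)$ equals $1$, whatever the value of $a_0$.

By (4.4), a given block is frozen at $(x_j^+,-1)$ with probability comparable to $k/m$, which tends to $0$. The same is true for $(x_j^-,-1)$. So, with probability at least some $c_1>0$, at least one complete block is frozen at the first point and no block is frozen at the second. On this event $D_j'\ge k$.

With probability at least $1-2\omega$, at least $m/2$ observations lie outside frozen blocks. Given any such configuration of frozen blocks, $D_j$ has mean at least $m\nu/(2N)$ and variance at most three times its mean. By Chebyshev's inequality and (4.4), $D_j\ge c_2k$ with probability tending to $1$, for some $c_2\in(0,1]$.

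The constants $c_1$ and $c_2$ do not depend on $c_0$. By (4.3) and (4.4), we can fix $c_0$ so small that $t^\circ|\Sigma_j|/L<c_2k$ with probability at least $1-c_1/4$. For large $m$, the three bounds hold together with probability at least $c_1/2$. Then (4.5) is positive for every $a_0$, and convexity forces $a_j<0$ at the minimizer, for every $\lambda$.

*Step 4: the case $1/\xi=(1+\rho)/b$.* Take $N=1$ and $L=\varepsilon^{-\rho}$, and let $P$ consist only of the two atoms from Step 2. The functions $2\phi_1+(L/s_N)\phi_2$ and $2\phi_1$ verify the hypotheses of Lemma 4.1(i).

Choose a point $x^\dagger$ with $\phi_0=0$ and $\phi_2=-s_N$, and set $\eta(x^\dagger)=1$. Since $\phi_1$ and $\phi_2$ are Lipschitz, the three points are at mutual distance at least $c$. So $\eta$ extends to a $[0,1]$-valued function on $X$ with bounded Lipschitz constant.

Let the first $k=\lceil m^{1-b}\rceil$ observations equal $(x^\dagger,1)$, and draw the others independently from $P$. The sample is independent, and $\Delta\le Ck/m\le Cm^{-b}$. For $b=1$ only the first marginal differs from $P_X$, so the marginals also converge exponentially in the sense of [3].

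The derivative of the objective with respect to $a_2$, at $a_2=0$, is
$$
\frac{s_N}m\Big(k-\frac{t^\circ\Sigma_2}L\Big).
$$
We have $1\le m\varepsilon=m^{1-b}L\le kL$. By (4.3), this derivative is positive with probability at least $1/2$ when $c_0$ is small. On that event $a_2<0$ for every $\lambda$. □
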